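# Projective Clustering Has Core-Sets in Every Normed Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that covering a point-set by $j$ flats of dimension $k$, with the smallest possible radius, admits core-sets under *every* norm. Each finite point-set contains at most $N(j,k,\varepsilon)$ points whose optimal radius is within a factor $3+\varepsilon$ of its own. The bound $N$ is independent of the number of points, their spread, the dimension and the norm. The constant $3$ is best possible. For uniformly convex norms it improves to $1$, with $N$ depending also on the modulus of convexity.

The proof is constructive. For fixed $j$ and $k$, it gives a constant-factor approximation in every norm by solving $O(n\log n)$ small convex programs.

## 1 Introduction

High-dimensional data is often summarized by a few low-dimensional flats. Given a set $P$ of $n$ points in $\mathbb{R}^d$ and a norm, let $\mathcal{RD}_k^j(P)$ be the least $r$ such that $P$ lies within distance $r$ of a union of $j$ flats of dimension $k$. Computing it is the min-max *projective clustering* problem.

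For the Euclidean norm, Har-Peled and Varadarajan [HV02] showed that each cluster has $\mathrm{poly}(k/\varepsilon)$ points whose affine hull contains a nearly optimal flat (see [SV12, KR14] for better bounds). They noted that this is a weak kind of core-set, and asked which other problems have core-sets whose size does not depend on the dimension. There are two obstacles to a general answer.

The first is the norm. Their argument relies on orthogonal projections, and its conclusion fails in other spaces. In $\ell_\infty$, the span of $\mathrm{poly}(k)$ input points can miss the optimal radius by a factor $k^{1/2-o(1)}$ [WY23]. The guarantees of [CGK+17, WY23] for this norm grow with $k$, even for one flat.

The second is the number of flats. Already for two planes in $\mathbb{R}^3$, no small subset preserves the radius of all solutions [Har04]. The core-sets of [EV05, TWZ+22] therefore assume bounded integer coordinates. A bounded subset that preserves the *optimal* Euclidean radius can be obtained when $k=0$ [BHI02], when $j=1$ [HV04, Pan04], and when $k=1$ and $d$ is fixed [APV05].

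We overcome both obstacles at once, for all $j$ and $k$:

- **Core-sets in every norm**: There is a subset $Q\subseteq P$ of at most $N(j,k,\varepsilon)$ points with
$$\mathcal{RD}_k^j(Q)\le \mathcal{RD}_k^j(P)\le(3+\varepsilon)\,\mathcal{RD}_k^j(Q)$$
(Theorem 3.7). For uniformly convex norms, such as the $\ell_p$ and Schatten $p$-norms with $1<p<\infty$, the factor is $1+\varepsilon$. The result extends to outliers (Corollary 3.8).

- **A Helly-type theorem**: Take finitely many balls, of arbitrary radii, in any normed space. If every $N(j,k,\varepsilon)$ of them can be stabbed by $j$ $k$-flats, then all of them can, once each radius is multiplied by $3+\varepsilon$ (Theorem 3.6).

- **The constant is optimal**: Neither statement holds with a constant smaller than $3$, even for $j=1$ (Theorem 3.9).

- **Algorithms**: For fixed $j,k,\varepsilon$, we compute a $(3+\varepsilon)$-approximation, with any number of outliers, in polynomially many steps. Without outliers, $O(n\log n)$ steps give a $(9+\varepsilon)$-approximation. Both factors become $1+\varepsilon$ for uniformly convex norms. A step is a small convex program (see Section 4). Fixed-parameter approximability of projective clustering is posed as an open question in [BFG+25], for the Euclidean sum of squares.

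A general norm offers no dimension reduction, so we separate the coarse position of a flat from its fine position. The coarse position is described by a *frame*. We only ask that each small subset of $P$ be covered after a bounded correction of the frames, and the correction may depend on the subset. Random frames with this property exist by the minimax theorem, with no loss in the radius. The main step makes them deterministic, one vector at a time, with an arbitrarily small loss. The factor $3$ is paid only once, when a single correction is chosen for all the points.

Several ingredients are borrowed. Duality followed by rounding is the scheme of Alon and Kleitman [AK92]. We use the compression argument of [LW86], the reweighting of [Cla95], and the branching on a violating point of [BHI02]. The factor $3$ comes from a triangle inequality, as in [HS86, BBB+19]. Our use of uniform convexity is in the spirit of the no-dimension Helly theorems [ABMT20, Iva26], and Lemma 2.6 is an elementary relative of Ramsey-type results on vector sequences [Por18].

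Section 2 introduces frames and the basic tools. Section 3 proves that core-sets exist and that the constant is tight. Section 4 gives the algorithms, and Section 5 lists open problems.

## 2 Preliminaries

Throughout, $X$ is $\mathbb{R}^d$ with an arbitrary norm $\|\cdot\|$, the set $P\subseteq X$ is finite, and $0<\varepsilon\le1$. A *$k$-flat* is an affine subspace of dimension at most $k$. A quantity is *bounded*, or $O(1)$, if it is bounded in terms of $j,k,\varepsilon$ and the other numerical parameters of the statement at hand. Such bounds never depend on $P$, on $d$ or on the norm.

We prove two versions of each result together. In the general version, $\beta=3$. In the *uniformly convex* version, $\beta=1$. There we fix a positive function $\kappa$, the modulus, and assume that
$$\|x\|,\|y\|\le1 \text{ and } \|x-y\|\ge t \quad\Longrightarrow\quad \|(x+y)/2\|\le1-\kappa(t).$$
Bounds may then depend on $\kappa$ as well. An $\ell_2$-sum of spaces with a common modulus is uniformly convex, with a modulus depending only on the common one [Day41].

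The following standard lifting replaces flats by linear subspaces.

**Lemma 2.1** *Give $X\oplus\mathbb{R}$ the norm $(\|x\|^2+\lambda^2)^{1/2}$. Fix $\Lambda>0$ and put $\hat p=(p,\Lambda)$.*

*(i) For each $k$-flat $F$ there is a linear subspace $G$ of dimension at most $k+1$ with $\mathrm{dist}(\hat p,G)\le\mathrm{dist}(p,F)$ for all $p$.*

*(ii) For each linear subspace $G$ of dimension at most $k+1$ there is a $k$-flat $F$ such that $\mathrm{dist}(\hat p,G)\le s<\Lambda$ implies $\mathrm{dist}(p,F)\le s\left(1+\frac{\|p\|+s}{\Lambda-s}\right)$.*

*Proof:* For (i), take the span of $F\times\{\Lambda\}$. For (ii), take $F=\{x:(x,\Lambda)\in G\}$, or any flat if this set is empty. If $(g,\lambda)\in G$ is within $s$ of $\hat p$, then $\Lambda g/\lambda\in F$. Its distance from $p$ is at most $s+|\Lambda/\lambda-1|\cdot\|g\|$, which gives the bound. ■

From here through Lemma 3.5, $k\ge1$ and a *subspace* is a linear subspace of dimension at most $k$. For $u\in\mathbb{R}^k$, we write $|u|$ for its $\ell_1$-norm. A linear map $A:\mathbb{R}^k\to X$ is a list of $k$ columns. We write $\|A\|$ for the largest norm of a column, so that $\|Au\|\le\|A\|\,|u|$.

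**Definition 2.2** Let $1\le\rho\le2\le C$. A *frame* is a linear map $T:\mathbb{R}^k\to X$. It *$(\rho,C)$-fits* a set $S$ if there is a linear map $A$ with $\|A\|\le C$, the *correction*, such that every $p\in S$ satisfies
$$\|p-(T+A)u\|\le\rho\quad\text{for some } u \text{ with } |u|\le C.$$
A *system* is a sequence of $j$ frames. It $(\rho,C)$-fits $Q$ if $Q$ is a union of $j$ sets, the $i$-th of which is $(\rho,C)$-fitted by the $i$-th frame.

**Definition 2.3** A *$(\rho,C;m,\delta)$-cover* of $P$ is a finitely supported distribution on systems, such that each subset of $P$ with at most $m$ points is $(\rho,C)$-fitted with probability at least $1-\delta$.

**Lemma 2.4** *If a finite set $S$ lies within distance $1$ of a subspace, then a frame with columns in $S\cup\{0\}$ $(1,k+1)$-fits $S$.*

*Proof:* Let $f(p)$ be a point of the subspace nearest to $p$. Among the bases of the span of $f(S)$ contained in $f(S)$, take one of maximum volume, say $f(p_1),\dots,f(p_h)$. By Cramer's rule, every $f(p)$ has coefficients in $[-1,1]$ in this basis. Let $T$ have columns $p_l$ and let $A$ have columns $f(p_l)-p_l$, both padded with zeros. ■

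**Lemma 2.5** *A normed space of dimension $h\le k$ has a basis of unit vectors $e_1,\dots,e_h$ and functionals $\varphi_1,\dots,\varphi_h$ of norm $1$, such that every $x=\sum c_le_l$ satisfies*
$$\|x\|\le\sum_l|c_l|\le2^k\max_l|\varphi_l(x)|\le2^k\|x\|.$$

*Proof:* Choose a unit vector $e_l$ in the common kernel of $\varphi_1,\dots,\varphi_{l-1}$, and then $\varphi_l$ of norm $1$ with $\varphi_l(e_l)=1$. We get $|c_l|\le|\varphi_l(x)|+\sum_{l'<l}|c_{l'}|$, and the middle inequality follows by induction. The other two are immediate. ■

Disjoint stretches of a sequence of points may well have disjoint convex hulls. The next lemma says that many of them meet if we may extrapolate by a constant factor. It is essential that this factor does not depend on the number of stretches.

**Lemma 2.6** *For all $h\ge0$ and $M\ge1$ there is an $L$ with the following property. For any points $x_1,\dots,x_L$ in an $h$-dimensional affine space, there are a point $z$ and $M$ disjoint intervals $I_1,\dots,I_M\subseteq\{1,\dots,L\}$ such that, for each $b$, the point $z$ is an affine combination $\sum_{s\in I_b}\lambda_sx_s$ with $\sum|\lambda_s|\le3^h$.*

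*Proof:* For $h=0$, take singletons. For $h>0$, let $L'$ be the bound for $h-1$ and $M$, and put $L=2^{2L'}+1$. Fix a nonconstant affine function $f$. The *range* of an interval of indices is the smallest real interval containing its values $f(x_s)$.

Start with $\{1,\dots,L\}$ and repeat the following $2L'$ times. Split the current interval into two halves that share the middle index. Set aside a half whose range is longest, and continue with the other. At the end, let $c=f(x_s)$ for an index $s$ of the remaining interval.

Consider a half $H$ that was set aside, with range $[a,a']$. The range of its sibling meets $[a,a']$, contains $c$, and has length at most $a'-a$. Hence $c=(1-\lambda)a+\lambda a'$ for some $\lambda\in[-1,2]$. So two points of $H$ have an affine combination $x_H$ with $f(x_H)=c$, whose coefficients have absolute sum at most $3$.

The halves set aside have at least two indices each, and overlap only at endpoints. Taking every other one from left to right leaves $L'$ disjoint ones. Apply the induction hypothesis to their points $x_H$, in this order, inside the hyperplane $f=c$. Then substitute the expressions for the $x_H$. ■

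**Corollary 2.7** *For all $k,M$ there is an $L$ with the following property. For any vectors $y_1,\dots,y_L$ of norm at least $1/2$ in a subspace $E$, there are a unit vector $v\in E$ and $M$ disjoint intervals $I_b$ such that, for each $b$, we have $v=\sum_{s\in I_b}\lambda_sy_s$ with $\sum|\lambda_s|\le6^k$.*

*Proof:* By Lemma 2.5, some functional $\varphi$ of norm $1$ has $|\varphi(y_s)|\ge2^{-k-1}$ for at least $L/k$ indices. Apply Lemma 2.6 to the corresponding points $y_s/\varphi(y_s)$ of the hyperplane $\varphi=1$ in $E$. The resulting point $z$ has $\|z\|\ge1$. So $v=z/\|z\|$ has coefficient sums at most $3^{k-1}2^{k+1}\le6^k$. ■

## 3 Core-Sets Exist in Every Norm

We begin with the last step of the argument. If one system fits all small subsets, each with its own corrections, then a single choice of corrections serves the whole point-set.

**Lemma 3.1** *For all $C\ge2$ and $0<\gamma<1$ there is an $m=m(j,k,C,\gamma)$ with the following property. If a system $(T_1,\dots,T_j)$ $(\rho,C)$-fits every subset of $P$ with at most $m$ points, then $P$ lies within distance $\beta\rho+8\gamma$ of $j$ subspaces.*

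*Proof:* For $p\in P$ and $i\le j$, consider the vectors $u^*$ with $|u^*|\le C$ and $\|p-T_iu^*\|\le2+C^2$. They form a set of diameter at most $3C^2$ in the norm $\max(\|T_iu\|,C|u|)$. Take a grid in the basis that Lemma 2.5 provides for this norm. It gives a set $L_i(p)$ of bounded size such that every such $u^*$ has a $u\in L_i(p)$ with
$$\|T_i(u-u^*)\|\le\gamma\quad\text{and}\quad|u-u^*|\le\gamma/C.\tag{1}$$
We may assume that $|u|\le2C$ on $L_i(p)$. A *label* of $p$ is a pair $(i,u)$ with $u\in L_i(p)$. Put $\sigma=\rho+2\gamma$.

We grow a search tree whose nodes are sequences of labeled points, starting with the empty sequence. For a node, let $\mathcal{A}_i$ be the compact convex set of maps $A$ such that $\|A\|\le C$ and $\|p-(T_i+A)u\|\le\sigma$ for every point $p$ of the node with a label $(i,u)$. The node is *feasible* if all the $\mathcal{A}_i$ are nonempty. Infeasible nodes are leaves.

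At a feasible node, choose $A_i\in\mathcal{A}_i$ minimizing $\Phi(A_i)$, where $\Phi$ is the $\ell_2$-sum of the column norms. If $P$ lies within $\beta\sigma+2\gamma\le\beta\rho+8\gamma$ of the ranges of the maps $T_i+A_i$, we stop. Otherwise we pick a point that is farther from all these ranges, and create one child for each of its labels.

We claim that feasible nodes have bounded depth.

- **General norms, $\beta=3$:** Suppose a feasible node contains $p$ with label $(i,u)$, and later $p'$ with label $(i,u')$. Let $A$ be the $i$-th map at the node where $p'$ was picked, and let $A'$ be the $i$-th map at the present node. Both satisfy the constraint of $p$, so $\|(A-A')u\|\le2\sigma$. If $|u-u'|\le\gamma/C$, then
$$\|p'-(T_i+A)u'\|\le\sigma+\|(A-A')u'\|\le3\sigma+2\gamma,$$
contrary to the choice of $p'$. Thus the vectors used with index $i$ are $(\gamma/C)$-separated in a ball of radius $2C$ in $\mathbb{R}^k$, and their number is bounded.

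- **Uniformly convex norms, $\beta=1$:** Suppose a feasible child adds the label $(i,u)$, and the $i$-th map changes from $A$ to $A'$. Then $\|(A-A')u\|>2\gamma$, so $\Phi(A-A')>\gamma/C$. Also $\Phi(A)\le\Phi(A')\le\sqrt k\,C$, and therefore $\Phi(A')\ge\gamma/(2C)$. The midpoint of $A$ and $A'$ belongs to the parent's set $\mathcal{A}_i$. Uniform convexity of $\Phi$ gives
$$\Phi(A)\le\Phi\big((A+A')/2\big)\le(1-\kappa')\Phi(A'),$$
where $\kappa'>0$ depends only on $\kappa,k,C,\gamma$. So $\Phi(A_i)$ grows by at least $\kappa'\gamma/(2C)$. This can happen only a bounded number of times for each $i$.

The tree therefore has bounded size. Let $m$ be this bound, and suppose that the search never stops. The set of all picked points has at most $m$ elements, so it is fitted using some corrections $A_1^*,\dots,A_j^*$. By (1), each picked point $p$ has a label $(i,u)$ with $\|p-(T_i+A_i^*)u\|\le\sigma$. Following these labels from the root gives an infinite path of feasible nodes, a contradiction. ■

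It remains to find such a system. A random one is easy to obtain.

**Lemma 3.2** *For all $m$ and $0<\delta<1$ there is an $N=N(j,k,m,\delta)$ with the following property. If every subset of $P$ with at most $N$ points lies within distance $1$ of $j$ subspaces, then $P$ has a $(1,k+1;m,\delta)$-cover.*

*Proof:* In this proof, "fits" means $(1,k+1)$-fits. There are finitely many systems with columns in $P\cup\{0\}$. By the minimax theorem, it suffices to show that for every distribution $\nu$ on $P^m$, one of these systems fits a $\nu$-random tuple with probability at least $1-\delta$.

Choose $t>jk$ with $(tm+1)^{jk}(1-\delta)^{t-jk}<1$, and put $N=tm$. Suppose that no system is good for $\nu$, and draw $t$ independent tuples. By Lemma 2.4, all of them are fitted by one system whose columns are zero or entries of the drawn tuples.

There are $(tm+1)^{jk}$ ways to specify the positions of these entries. For a fixed specification, the system depends on at most $jk$ of the tuples. It fits all the others with probability at most $(1-\delta)^{t-jk}$. Thus an event of probability $1$ has probability less than $1$, a contradiction. ■

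We now remove the randomness, one column at a time.

**Definition 3.3** A random frame is *$l$-settled* if its first $l$ columns are constant, and some fixed linear projection $\Pi$ of $X$, of operator norm at most $2^l$, annihilates these columns and always fixes the other $k-l$ columns.

Every random frame is $0$-settled, and a $k$-settled frame is constant. The following lemma is the heart of the proof. Note the order of its quantifiers: $C'$ does not depend on $m$. This is what will allow us to choose $m$ by Lemma 3.1.

**Lemma 3.4** *For all $C\ge2$ and $0<\gamma<1$ there is a $C'=C'(k,C,\gamma)\ge C$ such that, for all $m$ and $0<\delta'<1$, there is a $\delta>0$ with the following property.*

*Let $\rho+\gamma\le2$, and suppose that $P$ has a $(\rho,C;m,\delta)$-cover whose $i$-th frame is $l$-settled, with $l<k$. Then $P$ has a $(\rho+\gamma,C';m,\delta')$-cover whose $i$-th frame is $(l+1)$-settled, and whose other frames are as settled as before.*

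*Proof:* Put
$$B=2^k(C^2+2),\qquad D=2\cdot6^kB,\qquad\theta=\frac{\gamma}{8CD},\qquad R_*=B/\theta,$$
$$C'=\max\big\{2CD,\;C+2^{k+1}R_*,\;C+4(D+1)/\theta\big\}.$$
Note that $R_*\ge2D$. Next, put $\eta=\delta'/(6m)$ and $M=\lceil1/\eta\rceil$. Take $L$ from Corollary 2.7, and let $\delta=\eta^L\delta'/2$.

Write the $i$-th frame as $T=(T^\circ,U)$, where $T^\circ$ consists of the $l$ constant columns and $U$ of the other $h=k-l$. Split corrections as $A=(A^\circ,A^\bullet)$ and coefficient vectors as $(u^\circ,u)$. Let $Y=\Pi X$ and $\bar p=\Pi p$.

We say that $U$ *reaches* $p$ if $\|\bar p-Uu\|\le B$ for some $u$ with $|u|\le C$. If $T$ $(\rho,C)$-fits $S$, then applying $\Pi$ shows that $U$ reaches each $p\in S$, with the very vector $u$ used in the fit.

*Exchanging a column.* Let $v\in Y$ be a unit vector, and let $\psi$ be a functional of norm $1$ with $\psi(v)=1$. Suppose that $R\ge R_*$, and that
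$$\|Rv-Uw\|\le D\quad\text{for some } w \text{ with } |w|\le D.\tag{2}$$
The functional $\xi=\psi\circ U$ on $\mathbb{R}^h$ then has $\xi(w)\ge R-D\ge R/2$.

Let $\xi_q$ be a coefficient of $\xi$ of largest absolute value. Let $K:\mathbb{R}^{h-1}\to\ker\xi$ have the columns $\mathbf{e}_a-(\xi_a/\xi_q)\mathbf{e}_q$ for $a\ne q$, where the $\mathbf{e}_a$ are the standard basis vectors. This is a bijection with $|x|\le|Kx|\le2|x|$. Put $U'=UK$. Its columns lie in $Y\cap\ker\psi$.

Suppose that $T$ $(\rho,C)$-fits $S$ with correction $A$, and that $\|\bar p\|\le\tau R$ for all $p\in S$. For $p\in S$ with coefficients $(u^\circ,u)$, put $\lambda=\xi(u)/\xi(w)$ and write $u=\lambda w+Ku'$. Since $|\xi(u)|\le\tau R+B$, we have
$$|\lambda|\le2\tau+2\theta,\qquad|(u^\circ,\lambda,u')|\le C+(D+1)|\lambda|.\tag{3}$$
Moreover,
$$(T+A)(u^\circ,u)=\big((T^\circ,Rv,U')+A'\big)(u^\circ,\lambda,u'),\tag{4}$$
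where $A'=(A^\circ,\;Uw-Rv+A^\bullet w,\;A^\bullet K)$. This correction is the same for all $p\in S$, and $\|A'\|\le2CD$.

Finally, the projection $x\mapsto\Pi x-\psi(\Pi x)v$ has norm at most $2^{l+1}$. It annihilates $v$ and the columns of $T^\circ$, and it fixes the columns of $U'$. So $(T^\circ,cv,U')$ is $(l+1)$-settled whenever $c$, $v$ and $\psi$ are constant.

*A chain of distributions.* Let $\mu_0$ be the given cover. For $s=1,\dots,L+1$, consider the points of $P\cup\{0\}$ that are reached with $\mu_{s-1}$-probability at least $\eta$. (The origin is always reached.) Let $p_s$ be one of them maximizing $R_s=\|\bar p_s\|$, and let $\mu_s$ be $\mu_{s-1}$ conditioned on reaching $p_s$. Then $R_1\le R_2\le\cdots$, and for $0\le s\le L$:

(a) $\mu_s\le\eta^{-L}\mu_0$.

(b) Under $\mu_s$, all of $p_1,\dots,p_s$ are always reached.

(c) A point $p\in P$ with $\|\bar p\|>R_{s+1}$ is reached with $\mu_s$-probability less than $\eta$.

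In each of the three cases below, we draw a system from one of the $\mu_s$, or from a mixture of them. We then replace its $i$-th frame $T$ by an $(l+1)$-settled frame $T'$. We also name a threshold, and call $p$ *bad* if it is reached and $\|\bar p\|$ exceeds the threshold. We verify two properties:

(I) Each $p\in P$ is bad with probability at most $3\eta$.

(II) If $T$ $(\rho,C)$-fits a set $S$ without bad points, then $T'$ $(\rho+\gamma,C')$-fits $S$.

These imply the lemma. Indeed, let $Q\subseteq P$ have at most $m$ points. By (a), the drawn system fails to $(\rho,C)$-fit $Q$ with probability at most $\eta^{-L}\delta=\delta'/2$. By (I), $Q$ contains a bad point with probability at most $3\eta m=\delta'/2$. If neither happens, the new system fits $Q$ by (II). The other frames come from the support of $\mu_0$, so they remain settled.

- **Small scale, $R_1\le R_*$:** Draw from $\mu_0$, put $T'=(T^\circ,0)$, and use the threshold $R_*$. The projection $\Pi$ shows that $T'$ is $(l+1)$-settled, and (c) gives (I).

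  For (II), the vector $u$ of a point of $S$ has norm at most $R_*+B\le2R_*$ in the norm $\max(|u|,\|Uu\|)$. Let $e_1,\dots,e_h$ be the basis of Lemma 2.5 for this norm. The coefficients of $u$ in this basis have absolute sum at most $2^{k+1}R_*$. As the last $h$ columns of the new correction, use the vectors $(U+A^\bullet)e_a$. Their norms are at most $1+C$.

- **Stable scale, $R_1>R_*$ and $R_{s+1}\le R_s/\theta$ for some $1\le s\le L$:** Draw from $\mu_s$. Put $R=R_s$ and $v=\bar p_s/R$. By (b), condition (2) holds. Put $T'=(T^\circ,Rv,U')$ and use the threshold $R/\theta$. Then (c) gives (I), while (3) and (4) with $\tau=1/\theta$ give (II).

- **Growing scale, $R_1>R_*$ and $R_{s+1}>R_s/\theta$ for all $1\le s\le L$:** Fix one $U^*$ that occurs under $\mu_L$. By (b), its range contains vectors $y_1,\dots,y_L$ with $\|y_s-\bar p_s\|\le B$. The vectors $y_s/R_s$ have norm at least $1/2$. Corollary 2.7, applied to them, gives a unit vector $v\in Y$ and disjoint intervals $[a_b,z_b]$, for $b=1,\dots,M$. Number them from left to right.

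  Choose $b$ uniformly at random, draw from $\mu_{z_b}$, and put $R=R_{a_b}$. For $s\in[a_b,z_b]$ we have $R\le R_s$. So $Rv$ is a combination of these $y_s$ whose coefficients have absolute sum at most $6^k$. By (b), each such $y_s$ is within $2B$ of some $Uu$ with $|u|\le C$. Hence (2) holds. Put $T'=(T^\circ,R_Lv,U')$ and use the threshold $\theta R$. The column $R_Lv$ does not depend on $b$, so $T'$ is $(l+1)$-settled.

  For (II), use (3) and (4) with $\tau=\theta$, so that $|\lambda|\le4\theta$. Replace column $l+1$ of $A'$ by zero. This increases the error by at most $4\theta\cdot2CD=\gamma$. That column is now uncorrected, so we may replace $Rv$ by $R_Lv$, and $\lambda$ by $\lambda R/R_L$.

  For (I), fix $p$. Given a value of $b$ with $\|\bar p\|>R_{z_b+1}$, the point is bad with probability less than $\eta$, by (c). For any other $b$, it can be bad only if
$$\|\bar p\|\in(\theta R_{a_b},\,R_{z_b+1}].$$
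If $b'\ge b+2$, then $a_{b'}\ge z_b+2$, and so $\theta R_{a_{b'}}>R_{z_b+1}$. Thus at most two of these ranges contain $\|\bar p\|$, and the total probability is at most $\eta+2/M\le3\eta$. ■

**Lemma 3.5** *For all $j,k,\varepsilon$ there are $m$ and $\delta>0$ such that every point-set with a $(1,k+1;m,\delta)$-cover lies within distance $\beta+\varepsilon$ of $j$ subspaces.*

*Proof:* Put $\gamma=\varepsilon/(3jk+8)$ and $C_0=k+1$. Define $C_{t+1}=C'(k,C_t,\gamma)$ by Lemma 3.4. Take $m$ from Lemma 3.1 for $C_{jk}$ and $\gamma$. Now put $\delta_{jk}=1/2$, and going backwards, let $\delta_t$ be the value that Lemma 3.4 gives for $C_t,\gamma,m,\delta_{t+1}$. Put $\delta=\delta_0$.

Applying Lemma 3.4 $k$ times to each frame gives a $(1+jk\gamma,C_{jk};m,1/2)$-cover that consists of a single system. This system fits every subset of at most $m$ points. By Lemma 3.1, we obtain the radius $\beta(1+jk\gamma)+8\gamma\le\beta+\varepsilon$. ■

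We now return to flats, and allow $k=0$.

**Theorem 3.6** *For all $j\ge1$, $k\ge0$ and $\varepsilon>0$ there is an $N$ with the following property. Consider finitely many closed balls of positive radii in $X$. If every subfamily of at most $N$ balls is stabbed by $j$ $k$-flats, then $j$ $k$-flats stab all the balls after each radius is multiplied by $\beta+\varepsilon$.*

*Proof:* Map the ball with center $p$ and radius $r_p$ to the point $\hat p/r_p$. By Lemma 2.1(i), every $N$ of these points lie within distance $1$ of $j$ linear subspaces of dimension at most $k+1$.

Choose $N$ by Lemmas 3.5 and 3.2, applied with $k+1$ and $\varepsilon/2$. We obtain $j$ such subspaces whose union is within $(\beta+\varepsilon/2)r_p$ of each $\hat p$. Since $N$ does not depend on $\Lambda$, we may take $\Lambda$ as large as we like. Lemma 2.1(ii) then gives the required flats. ■

**Theorem 3.7** *For every norm, every finite $P\subseteq\mathbb{R}^d$ has a subset $Q$ of at most $N(j,k,\varepsilon)$ points with $\mathcal{RD}_k^j(P)\le(3+\varepsilon)\mathcal{RD}_k^j(Q)$. For norms with modulus of convexity $\kappa$, the same holds with $1+\varepsilon$ and $N(j,k,\varepsilon,\kappa)$.*

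*Proof:* Let $Q$ maximize $\mathcal{RD}_k^j(Q)$ among the subsets of at most $N$ points. For every $r>\mathcal{RD}_k^j(Q)$, apply Theorem 3.6 to the balls of radius $r$ centered at the points of $P$. ■

Let $\mathcal{RD}_k^j(P,z)$ be the optimal radius when up to $z$ points may be discarded.

**Corollary 3.8** *There is a subset $Q\subseteq P$ of at most $N\binom{N+z}{N}$ points with $\mathcal{RD}_k^j(P,z)\le(\beta+\varepsilon)\mathcal{RD}_k^j(Q,z)$.*

*Proof:* We may assume that $r=\mathcal{RD}_k^j(P,z)>0$. Consider the subsets of $P$ with at most $N$ points and radius at least $r/(\beta+\varepsilon)$. By Theorem 3.7, no set of at most $z$ points meets all of them. Take a minimal subfamily with this property, and let $Q$ be its union. The inequality then holds.

By minimality, each member of the subfamily is disjoint from some set of at most $z$ points that meets all the other members. By Bollobás's theorem on such set pairs [Bol65], there are at most $\binom{N+z}{N}$ members. ■

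Finally, we show that the loss in Lemma 3.1 cannot be avoided.

**Theorem 3.9** *Let $k>1152/\varepsilon^2$. For every $N\ge1$ there are a normed space and a finite set $P$ in it with $\mathcal{RD}_k^1(P)>3-\varepsilon$, although $\mathcal{RD}_k^1(Q)\le1$ for every $Q\subseteq P$ with at most $N$ points.*

*Proof:* Put $H=\lceil48N/\varepsilon\rceil$ and $\Lambda=36/\varepsilon$. Below, $t$ ranges over $\{1,\dots,H\}$, the set $I$ over its $N$-element subsets, and $c,c'$ over $\{\pm1\}^k$.

Let $W$ be the vector space of families $\omega=((\phi_t)_t,(v_I)_I)$, where $\phi_t:\{\pm1\}^k\to\mathbb{R}$ and $v_I\in\mathbb{R}^k$. Let $\Omega\subseteq W$ be the symmetric convex body defined by
$$|v_I|\le\Lambda\quad\text{and}\quad|\phi_t(c)-\langle v_I,c\rangle|\le1\qquad\text{for all } I,\ t\in I,\ c.$$
Let $X$ be the dual of $W$, with $\|x\|=\max_{\omega\in\Omega}|x(\omega)|$. Let $P$ consist of the functionals $p_{t,c}:\omega\mapsto\phi_t(c)$ and their negatives. The indices $t$ of any $N$ points lie in a common $I$. These points are then within distance $1$ of the subspace $\{\omega\mapsto\langle v_I,u\rangle:u\in\mathbb{R}^k\}$.

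Suppose that a $k$-flat is within $3-\varepsilon$ of every point of $P$. Since $P=-P$, so is the parallel linear subspace $G$. Let $g_{t,c}\in G$ be nearest to $p_{t,c}$.

For $w\in\mathbb{R}^k$, let $\iota(w)\in W$ have all $\phi_t=\langle w,\cdot\rangle$ and all $v_I=w$. For $x\in X$, define $x^\flat\in\mathbb{R}^k$ by $\langle x^\flat,w\rangle=x(\iota(w))$. Then $\|x^\flat\|_\infty\le\|x\|/\Lambda$ and $p_{t,c}^\flat=c$, so $\|g_{t,c}^\flat-c\|_\infty\le3/\Lambda$.

The vectors $g_{t,c}^\flat$ meet every open orthant, so they span $\mathbb{R}^k$. Hence $g\mapsto g^\flat$ is a bijection from $G$ to $\mathbb{R}^k$. Consequently there is a linear map $V:W\to\mathbb{R}^k$ with
$$g(\omega)=\langle g^\flat,V\omega\rangle\ \text{ for all } g\in G,\qquad V\iota(w)=w.$$

Call $\omega\in\Omega$ *tame* if all $|\phi_t(c)|\le2$. For such $\omega$ we have $|g_{t,c}(\omega)|\le5$. Taking for $c$ the sign vector of $V\omega$ gives $(1-3/\Lambda)|V\omega|\le5$. Therefore every tame $\omega$ satisfies
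$$|V\omega|\le6\quad\text{and}\quad|\phi_t(c)-\langle c,V\omega\rangle|\le3-\varepsilon+18/\Lambda=3-\varepsilon/2.\tag{5}$$

Fix $c$, and consider the following tame elements. All unspecified values of the functions $\phi$ are zero.

- $\omega_t$ has $\phi_t(c)=2$. It has $v_I=c/k$ if $t\in I$, and $v_I=-c/k$ otherwise.
- $\omega'$ has $v_I=c/k$ for all $I$.
- $\omega''$ has $\phi_t(c)=1/N$ for all $t$, and $v_I=c/k$ for all $I$.

By (5), $\langle c,V\omega_t\rangle\ge-1+\varepsilon/2$. The average of the $\omega_t$ is $-\omega'+(2N/H)\omega''$. Hence
$$\langle c,V\omega'\rangle\le1-\varepsilon/2+12N/H\le1-\varepsilon/4.$$

For a function $\phi$, let $[\phi]\in W$ have all $\phi_t=\phi$ and all $v_I=0$. Write $V[\phi]=\sum_{c'}\phi(c')b_{c'}$ with $b_{c'}\in\mathbb{R}^k$. Since $\iota(c/k)=\omega'+[\langle c,\cdot\rangle]/k$, the last inequality gives
$$\sum_{c'}\langle c,c'\rangle\langle c,b_{c'}\rangle\ge k\varepsilon/4.$$
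Averaging over $c$, we obtain
$$k\varepsilon/4\le\sum_{c'}\langle c',b_{c'}\rangle\le\sqrt k\sum_{c'}\|b_{c'}\|_2.$$

On the other hand, $[\phi]$ is tame whenever $\phi$ takes the values $\pm1$. By (5), $\sum_{c'}|\langle c,b_{c'}\rangle|\le6$ for every $c$. Khintchine's inequality $\mathbb{E}_c|\langle c,b\rangle|\ge\|b\|_2/\sqrt2$ now gives $\sum_{c'}\|b_{c'}\|_2\le6\sqrt2$. So $k\le1152/\varepsilon^2$, a contradiction. ■

## 4 Algorithms

Since the norm is arbitrary, we count *steps*. A step is an arithmetic or linear-algebra operation on $O(1)$ vectors, or the exact solution of a convex program specified by the norm and $O(1)$ vectors. Examples are finding the distance to a subspace, a norming functional, or a map $A_i$ in Lemma 3.1. These programs have $O(d)$ variables. We assume that ties are broken deterministically.

We describe the algorithms for subspaces. A *solution* is a sequence of $j$ subspaces, and $\mathrm{opt}(S)$ is the least radius of a solution for $S$. To handle flats, apply Lemma 2.1 with $\Lambda=(10+11/\varepsilon)\Delta$, where $\Delta=\max_{p\in P}\|p\|$. For small $\varepsilon$ the radii we output are at most $10\Delta$, so this costs a factor $1+\varepsilon$.

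As in [HV02], a good solution can be reconstructed from a few input points. It need not lie in their span.

**Lemma 4.1** *There are a bounded number $b$ and a rule that maps each sequence of $b$ points, in $O(1)$ steps, to a list of at most $b$ solutions, such that the following holds. For every nonempty finite $S$, the list of some sequence in $S^b$ contains a solution of radius at most $(\beta+\varepsilon)\,\mathrm{opt}(S)$ for $S$.*

*Proof:* Let $r=\mathrm{opt}(S)$. If $r=0$, an optimal solution is spanned by at most $jk$ points of $S$. Otherwise, Lemma 2.4 gives a system with columns in $S\cup\{0\}$ that $(1,k+1)$-fits $S$ whenever the unit of length is at least $r$.

Let $r_0$ be the radius of the solution formed by the ranges of its frames. Then $r\le r_0\le(1+(k+1)^2)r$, and $r_0$ is determined by the system and one more point of $S$. For some bounded integer $a\ge0$, the number $r_0(1+\varepsilon/8)^{-a}$ lies in $[r,(1+\varepsilon/8)r]$. With this number as the unit, run the search of Lemma 3.1 with $\gamma=\varepsilon/16$. It stops with radius at most $(\beta+\varepsilon)r$.

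The output is determined by the columns, the point defining $r_0$, the integer $a$, and the points and label numbers along one path of the tree. This amounts to a bounded number of points of $S$ and a bounded number of discrete choices. The rule tries all the choices. ■

**Theorem 4.2** *Given $n$ points and $z<n$, one can compute $j$ $k$-flats that are within distance $(\beta+\varepsilon)\mathcal{RD}_k^j(P,z)$ of all but $z$ of the points, in $n^{O(1)}$ steps.*

*Proof:* Generate the lists of all sequences in $P^b$. Return the solution for which the $(z+1)$-st largest distance is smallest. Lemma 4.1, applied to the optimal set of inliers, gives the guarantee. ■

Without outliers, reweighting can replace the minimax theorem. This removes the parameters from the exponent, at the price of a second factor $\beta$.

**Theorem 4.3** *There is a randomized algorithm that takes $O(n\log n)$ steps and, with probability at least $9/10$, returns $j$ $k$-flats of radius at most $(\beta^2+\varepsilon)\mathcal{RD}_k^j(P)$.*

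*Proof:* First test whether $\mathrm{opt}(P)=0$, by the branching of [LM05]. Start with $j$ zero subspaces, pick an uncovered point, and try adding it to each subspace of dimension less than $k$. The depth is at most $jk$, so this takes $O(n)$ steps. Assume from now on that $\mathrm{opt}(P)>0$.

Take $m,\delta$ from Lemma 3.5. Put $\alpha=\delta/m$ and $H=\lceil4\log_2n/\alpha\rceil$. Give each point weight $1$, and perform $H$ rounds. In round $s$:

1. Draw $t$ points independently, with probabilities proportional to the weights. Generate the lists of all sequences of $b$ drawn points.
2. Choose a listed solution $\mathcal{G}_s$ and the least possible $r_s$ such that the points farther than $r_s$ from $\mathcal{G}_s$ carry at most an $\alpha/8$ fraction of the weight.
3. Double the weights of those points.

Using weighted selection, a round takes $O(n)$ steps when $t$ is bounded.

By Lemma 4.1, some listed solution covers the sample with radius $(\beta+\varepsilon)\mathrm{opt}(P)$. As in Lemma 3.2, it follows that $r_s$ exceeds this radius with probability at most $bt^b(1-\alpha/8)^{t-b}$. Choose a bounded $t$ that makes this at most $\alpha/20$.

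Let $r$ be the least number exceeded by at most $\alpha H/2$ of the $r_s$. By Markov's inequality, $r\le(\beta+\varepsilon)\mathrm{opt}(P)$ with probability at least $9/10$.

The final total weight is at most $ne^{\alpha H/8}$. So each point is doubled at most $\log_2n+\alpha H/4\le\alpha H/2$ times. Hence each point is within $r$ of $\mathcal{G}_s$ in all but $\alpha H$ rounds.

Turn each $\mathcal{G}_s$ into a system, by using a sufficiently large multiple of a basis of each subspace as its frame. These systems need no corrections. For every positive unit of length that is at least $r$, the uniform distribution on them is a $(1,k+1;m,\delta)$-cover. In particular $r>0$, since otherwise Lemma 3.5 would give $\mathrm{opt}(P)=0$.

Now follow the proof of Lemma 3.5, with $r$ as the unit. Each application of Lemma 3.4 tests which systems reach which points, in $O(nH)$ steps, and multiplies the size of the support by a bounded factor. The final search takes $O(n)$ steps. The resulting radius is at most $(\beta+\varepsilon)r\le(\beta+\varepsilon)^2\mathrm{opt}(P)$. Rescaling $\varepsilon$ completes the proof. ■

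## 5 Conclusions

Dimension-independent core-sets for projective clustering need neither Euclidean geometry nor bounded coordinates. In every norm, a bounded number of points determines the optimal radius up to a factor $3+\varepsilon$, and no smaller constant works for all norms and all $k$.

Our results leave several questions open:

- The bound on $N$, like the constant hidden in Theorem 4.3, is of tower type in $j$ and $k$. What is its true growth for general norms?
- For general norms, our near-linear algorithm achieves $9+\varepsilon$, while our core-sets achieve $3+\varepsilon$. Can the latter factor be reached in near-linear time?
- Does an analogous theorem hold in every norm for the sum of distances?
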